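# Discontinuous Optimal Flows in Multidimensional Linear Convex Stochastic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the optimal state of a linear convex stochastic control problem with random coefficients depends, path by path, on the initial state $x\in\mathbb R^n$. The control enters the diffusion injectively, the running cost has at most quadratic growth and a Lipschitz state derivative, and the terminal cost is strongly convex with Lipschitz gradient and condition number $\kappa$. For $n\le2$ the optimal state has a version that is continuous in $x$. For every $n\ge3$ we construct an unconstrained tracking problem, with constant coefficients, a deterministic loss and a bounded random target, in which every version is almost surely discontinuous. For a class of conservative systems with $n\ge3$ we find the exact threshold: continuity holds if $\kappa<(n/(n-2))^2$ and can fail, with a random terminal cost, if $\kappa>(n/(n-2))^2$. Below the threshold, and for $n\le 2$, the critical Hölder exponent of this class is $1-\frac n2(1-\kappa^{-1/2})$.

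**Keywords:** linear convex stochastic control, random coefficients, primal-dual relation, stochastic flow, counterexample, sharp Hölder exponent.

**AMS MSC2020:** 93E20, 49N15, 49N60, 60H10

## 1 Introduction

A linear convex (LC) stochastic control problem minimizes a convex cost along a controlled linear stochastic differential equation (SDE). Its optimality theory is well developed. [3] introduces conjugate duality, [5] proves the stochastic maximum principle (SMP) with random coefficients and constraints, and [13] relates the primal and dual solutions of scalar quadratic problems. Dela Vega and Zheng [7] take this relation to multidimensional states and nonsmooth costs, identifying the optimal state of each problem with the adjoint process of the other.

These results fix the initial state $x$, and their identities hold outside a null set that depends on $x$. It is often useful to have more, namely a *flow* of optimal states that is almost surely continuous in $x$. For example, [16] solves the stochastic Riccati equation by means of the linear flow of the optimality system, and [8] builds scalar dynamic utilities by composing the dual flow with the inverse of the primal flow. The optimal states written down in the examples of [7] are affine in $x$. We ask whether the primal-dual relation can in general be improved to a relation between continuous flows.

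For a forward SDE with Lipschitz coefficients, a continuous flow exists in every dimension, see [10]. [15] gives dimension-dependent sufficient conditions for monotone coefficients, and [12] constructs a planar SDE with bounded smooth, but not globally Lipschitz, coefficients that has no global flow. Optimal states, however, solve a fully coupled forward-backward SDE (FBSDE). [11, 14, 18] prove $L^p$ estimates for such equations under smallness conditions on the way the diffusion depends on the martingale integrand. When $p>n$, estimates of this kind give a flow by Kolmogorov's criterion. Their failure does not rule out a flow: for a linear equation the flow is affine whatever its moments are. We are not aware of an earlier uniformly convex control problem shown to have no continuous optimal flow.

Our main contribution is the construction of such problems, down to the exact threshold. We work under Assumption 1 below, which requires a control that enters the diffusion injectively and a terminal cost whose Hessian lies between $\lambda I$ and $\Lambda I$. Put

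$$\kappa=\frac\Lambda\lambda,\qquad p_\kappa=\frac{2\sqrt\kappa}{\sqrt\kappa-1},\qquad \theta_*=1-\frac n{p_\kappa},$$

with $p_1=\infty$. Thus $\theta_*>0$ exactly when $n\le2$ or $\kappa<(n/(n-2))^2$. We prove the following.

- A continuous flow always exists if $n\le2$. For the conservative systems of Assumption 2 with $\theta_*>0$, there is a flow that is locally Hölder of every order below $\theta_*$ (Theorem 1).
- For the conservative system $dX=u\,dW_2$, with no constraint, no running cost and a random terminal cost, no Hölder exponent above $\theta_*$ can be guaranteed. If $\theta_*<0$, the flow can be almost surely discontinuous (Theorem 2).
- For every $n\ge3$, discontinuity already occurs when one minimizes $E[G(X(T)-\xi)]$ with a deterministic loss $G$ and a bounded random target $\xi$ (Theorem 3).

In dimension three the threshold is $\kappa=9$, and the tracking example needs only $\kappa>9.33$. We do not decide the borderline case $\theta_*=0$.

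The role of the dimension recalls De Giorgi's example [6] for elliptic systems, and $p_\kappa$ is Astala's exponent [1] for distortion $\sqrt\kappa$. We borrow three tools. Theorem 1 is an application of Burkholder's special function [4]. The scalar building block of the examples is a zigzag martingale as in [4], known in the calculus of variations as a staircase laminate [9]. The terminal cost is obtained by convex interpolation [2, 17]. The main new step is to let staircases act at all scales and many locations while keeping their outcomes on the graph of a single convex gradient, with an arbitrarily small loss in $\kappa$.

Section 2 gives the model and the continuity theorem. Section 3 constructs the terminal cost. Section 4 contains the examples, and Section 5 lists what remains open. The Appendix proves Theorem 1.

## 2 Primal and Dual Flows

Let $W_1,\dots,W_d$ be independent Brownian motions on $(\Omega,\mathcal F,\mathbb P)$ with augmented natural filtration $(\mathcal F_t)_{t\le T}$. Write $\mathcal H$ for the progressively measurable processes that are square integrable on $\Omega\times[0,T]$. Given a nonempty closed convex set $K\subseteq\mathbb R^m$, a control is *admissible* if it belongs to $\mathcal H$ and takes values in $K$. The state equation and the cost to be minimized are

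$$dX=[AX+Bu]\,dt+\sum_{i=1}^d[C_iX+D_iu]\,dW_i,\qquad X(0)=x\in\mathbb R^n,\tag{1}$$

$$J(u)=E\Big[\int_0^Tf(t,X,u)\,dt+g(X(T))\Big].\tag{2}$$

The coefficients and $f$ are progressively measurable, and $g$ is $\mathcal F_T$-measurable. For $0<\lambda\le\Lambda$, let $\mathcal C(\lambda,\Lambda)$ be the set of $C^1$ functions $G$ on $\mathbb R^n$ such that $G-\frac\lambda2|\cdot|^2$ and $\frac\Lambda2|\cdot|^2-G$ are convex. The letters $c,C$ denote positive constants that may change from line to line.

**Assumption 1.** *The following hold uniformly in $(\omega,t)$.*

1. *$A,B,C_i,D_i$ are bounded and $\sum_iD_i^\top D_i\ge cI_m$.*
2. *$f$ is convex in $(x,u)$ and differentiable in $x$, $|f|\le C(1+|x|^2+|u|^2)$, and $f_x$ is Lipschitz in $(x,u)$.*
3. *$g\in\mathcal C(\lambda,\Lambda)$, and $g(0)$ and $g_x(0)$ are bounded.*

No differentiability in $u$ is required. Let $\tilde f$ equal $f$ for $u\in K$ and $+\infty$ otherwise. As in [7], the dual state with controls $\alpha,\beta_1,\dots,\beta_d\in\mathcal H$ satisfies

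$$dY=\Big[\alpha-A^\top Y-\sum_iC_i^\top\beta_i\Big]dt+\sum_i\beta_i\,dW_i,\qquad \beta:=B^\top Y+\sum_iD_i^\top\beta_i.\tag{3}$$

The dual problem minimizes $x\cdot Y(0)+E[\int_0^T\tilde f^*(t,\alpha,\beta)dt+g^*(-Y(T))]$, where $*$ denotes convex conjugation. We need the following form of the SMP of [5, 7]. We include the proof because our hypotheses differ from theirs.

**Lemma 1.** *Under Assumption 1, each $x$ has a unique optimal control. An admissible pair $(X,u)$ is optimal if and only if there is a solution of (3) with*

$$Y(T)=-g_x(X(T)),\qquad(\alpha,\beta)\in\partial\tilde f(t,X,u)\quad\text{a.e.}\tag{4}$$

*Proof.* Let $(X',u')$ be another admissible pair starting at $x$, and put $\Delta X=X'-X$, $\Delta u=u'-u$. The drift of $|\Delta X|^2$ is at least $c|\Delta u|^2-C|\Delta X|^2$, so $E\int_0^T|\Delta u|^2dt\le CE|\Delta X(T)|^2$. Hence the continuous functional $J$ is strongly convex, and it has a unique minimizer. Itô's formula gives

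$$E[Y(T)\cdot\Delta X(T)]=E\int_0^T(\alpha\cdot\Delta X+\beta\cdot\Delta u)\,dt.\tag{5}$$

Together with convexity, this shows that (4) is sufficient.

Conversely, let $u$ be optimal. Set $\alpha=f_x(t,X,u)$ and solve (3) as a backward SDE with the terminal value in (4). For $\epsilon\in(0,1)$,

$$f(t,X+\epsilon\Delta X,u+\epsilon\Delta u)=f(t,X,u+\epsilon\Delta u)+\epsilon\alpha\cdot\Delta X+O\big(\epsilon^2(|\Delta X|^2+|\Delta u|^2)\big).\tag{6}$$

Divide $J(u+\epsilon\Delta u)-J(u)\ge0$ by $\epsilon$ and let $\epsilon\downarrow0$. By (5), (6) and convexity in $u$,

$$E\int_0^T[f(t,X,u')-f(t,X,u)-\beta\cdot\Delta u]\,dt\ge0.$$

Take $u'$ equal to a point of a countable dense subset of $K$ on an arbitrary progressive set, and equal to $u$ elsewhere. This gives $\beta\in\partial_u\tilde f(t,X,u)$ a.e. Expansion (6) holds for arbitrary increments, so joint convexity then gives the inclusion in (4). $\square$

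We write $X^x$ for the optimal state and $Y^x$ for the process in Lemma 1. Relations (4) are the equality cases of Fenchel's inequality, so $Y^x$ is an optimal dual state. We call $(X^x,Y^x)_{x\in\mathbb R^n}$ the *optimal flow*.

**Definition 1.** The optimal flow is *almost surely discontinuous* if there is a bounded countable set $\Xi\subset\mathbb R^n$ on which, with probability one, $x\mapsto X^x(T)$ is not uniformly continuous.

Any two versions agree almost surely on all of $\Xi$. So in this case every version has, with probability one, a point of discontinuity in the closure of $\Xi$.

Our sharp results concern the following *conservative* systems.

**Assumption 2.** *$f$ does not depend on $x$, and*

$$A+A^\top+\sum_iC_i^\top C_i=0,\qquad B+\sum_iC_i^\top D_i=0.$$

**Remark 1.** *When $n=m$, the rank condition of [7, Assumption 3] implies the nondegeneracy in Assumption 1, and the systems of [7, Section 4] satisfy Assumption 2. Their terminal costs have $\kappa=1$. The case $d=1$, $n<m$, also considered in [7], is not covered by Assumption 1.*

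**Theorem 1.** *Let Assumption 1 hold.*

*(a) For some $p>2$ and all $x,x'$,*

$$E\sup_{t\le T}\big(|X^x(t)-X^{x'}(t)|+|Y^x(t)-Y^{x'}(t)|\big)^p\le C|x-x'|^p.\tag{7}$$

*If $n\le2$, the optimal flow has a version that is locally Hölder in $x$, uniformly in $t$.*

*(b) If Assumption 2 also holds, then (7) holds for all $2\le p<p_\kappa$. If moreover $\theta_*>0$, there is a version that is locally $\theta$-Hölder in $x$, uniformly in $t$, for every $0<\theta<\theta_*$.*

*Proof.* See the Appendix. $\square$

By (7), all the flows constructed below are Lipschitz in mean square.

## 3 Construction of the Terminal Cost

This section is deterministic. Fix

$$0<\lambda<\lambda'<1<\Lambda'<\Lambda.$$

We write $x^{(1)}$ for the first coordinate of $x$ and $e_1$ for the first unit vector.

A *jet* is a triple $\mathbf j=(X,\eta,\psi)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$. It prescribes the gradient $\eta$ and the value $\psi$ of $g-\frac12|\cdot|^2$ at the *position* $X$. Define

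$$\mathcal D(\mathbf j,\mathbf j')=\psi-\psi'-\eta'\cdot(X-X')+\frac{1-\lambda}2|X-X'|^2-\frac{|\eta-\eta'+(1-\lambda)(X-X')|^2}{2(\Lambda-\lambda)}.$$

Two jets are *compatible* if $\mathcal D(\mathbf j,\mathbf j')\ge0$ and $\mathcal D(\mathbf j',\mathbf j)\ge0$. A jet is *$\epsilon$-close* to a function $\varphi$ if $|\eta-\varphi_x(X)|\le\epsilon$ and $|\psi-\varphi(X)|\le\epsilon^2$. Part (a) of the next lemma is the interpolation theorem of [2, 17].

**Lemma 2.**

*(a) For a nonempty bounded countable family of pairwise compatible jets, there is $g\in\mathcal C(\lambda,\Lambda)$ with $g_x(X)=X+\eta$ and $g(X)=\frac12|X|^2+\psi$ for each jet. The function $g$ depends measurably on the family.*

*(b) $\mathcal D$ is unchanged if both jets undergo the same map $(X,\eta,\psi)\mapsto(X+v,\ \eta+v',\ \psi+v'\cdot X+s)$, where $v,v'\in\mathbb R^n$ and $s\in\mathbb R$.*

*(c) There is $R_0\ge1$, depending only on $\lambda,\lambda',\Lambda',\Lambda$, with the following property. If $\frac12|\cdot|^2+\varphi\in\mathcal C(\lambda',\Lambda')$, then any two jets that are $\epsilon$-close to $\varphi$ and satisfy $|X-X'|\ge R_0\epsilon$ are compatible.*

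*Proof.* (a) For the $j$-th jet put $s_j=\eta_j+(1-\lambda)X_j$ and $F_j=\psi_j+\frac{1-\lambda}2|X_j|^2$. The function

$$\Phi(s)=\sup_j\Big\{s\cdot X_j-F_j+\frac{|s-s_j|^2}{2(\Lambda-\lambda)}\Big\}$$

is finite and $(\Lambda-\lambda)^{-1}$-strongly convex. Compatibility says that at $s=s_j$ the supremum is attained by the $j$-th term. Hence $X_j\in\partial\Phi(s_j)$ and $\Phi^*(X_j)=F_j$. Take $g=\Phi^*+\frac\lambda2|\cdot|^2$. Both suprema involved can be taken over countable sets, which gives measurability.

(b) This follows by substitution.

(c) The function $F=\varphi+\frac{1-\lambda}2|\cdot|^2$ belongs to $\mathcal C(\lambda'-\lambda,\Lambda'-\lambda)$. Therefore $\mathcal B=F(X)-F(X')-F_x(X')\cdot(X-X')$ satisfies

$$\mathcal B\ge\frac{\lambda'-\lambda}2|X-X'|^2,\qquad\mathcal B\ge\frac{|F_x(X)-F_x(X')|^2}{2(\Lambda'-\lambda)}.$$

For exact jets of $\varphi$ it follows that $\mathcal D\ge\frac{\Lambda-\Lambda'}{\Lambda-\lambda}\mathcal B\ge c|X-X'|^2$. Passing to $\epsilon$-close jets changes $\mathcal D$ by at most $C(\epsilon|X-X'|+\epsilon^2)$. $\square$

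We now arrange initial states along a tree. Set $R=3+3\Lambda'R_0$. Choose an integer $L\ge1$ and a number $S$ with

$$S\ge8R(L+1)\sqrt n,\tag{8}$$

and put

$$M=S/2,\qquad r_k=M^{-k},\qquad\delta_k=r_k/8,\qquad I=\{-L,\dots,L\}^n.$$

Note that $M\ge8R\ge48$ and $R(L+1)\sqrt n+1\le M/2$.

A *vertex* of depth $|w|=k\ge0$ is a word $w=i_1\cdots i_k$ with digits in $I$. Its children are the words $wi$, $i\in I$. Define

$$x_w=R\sum_{j=1}^kr_ji_j,\qquad x_w^\pm=x_w\pm R(L+1)r_{k+1}e_1.$$

Let $\Xi_w$ consist of the points $x_v^\pm$, where $v$ is $w$ or a descendant of $w$, and let $\Xi$ be this set for the root. The set $\Xi_w$ lies within distance $r_k$ of $x_w$. It is the disjoint union of the following *blocks*:

- the sets $\Xi_{wi}$, with *centre* $x_{wi}$ and *layer* $i^{(1)}$;
- the singletons $\{x_w^\pm\}$, with centres $x_w^\pm$ and layers $\pm(L+1)$.

The centres are distinct points of a cubic grid of spacing $Rr_{k+1}$.

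A *labelling* assigns to each vertex $w$ a chosen child $\mathrm c(w)$ and numbers $a_w,b_w$ with

$$1/\Lambda'\le a_w\le S,\qquad b_w\le S,\qquad\lambda'\le b_w/a_w\le\Lambda'.\tag{9}$$

The vertex is *successful* if $a_w=b_w=S$. Let $\Xi_w^+$ be the union of the blocks of $\Xi_w$ whose layer is higher than that of $\Xi_{\mathrm c(w)}$, together with $\Xi^+_{\mathrm c(w)}$ if $\mathrm c(w)$ is successful. For any given point this recursion ends after finitely many steps. We always have $x_w^+\in\Xi_w^+$ and $x_w^-\notin\Xi_w^+$.

For $x\in\Xi$ define the finite sums

$$\mathsf X(x)=x+\sum_{w:\,x\in\Xi_w^+}\delta_{|w|+1}(a_w-1)e_1,\qquad\mathsf V(x)=x+\sum_{w:\,x\in\Xi_w^+}\delta_{|w|+1}(b_w-1)e_1.\tag{10}$$

Geometrically, a successful vertex opens a gap between $\Xi_w^+$ and the rest of $\Xi_w$. Its parent, if it chooses this vertex, tries to widen the same gap to the next scale.

**Proposition 1.** *For every labelling there is $g\in\mathcal C(\lambda,\Lambda)$ with*

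$$g_x(\mathsf X(x))=\mathsf V(x),\qquad x\in\Xi.\tag{11}$$

*It depends measurably on the labelling, and $g(0),g_x(0)$ are bounded uniformly over labellings. If $w$ is successful, $x\in\Xi_w^+$ and $x'\in\Xi_w\setminus\Xi_w^+$, then*

$$|\mathsf X(x)-\mathsf X(x')|\ge\delta_{|w|}/\Lambda'.\tag{12}$$

*Proof.* For $|w|=k$ put $z_w=x_{\mathrm c(w)}^{(1)}+r_{k+1}$, so that $|z_w-x_w^{(1)}|\le r_k/2$. We construct jets $\mathbf j_w(x)=(X,\eta,\psi)$, $x\in\Xi_w$, with three properties.

- **(P1)** $|X-x_w|\le r_k$, and the jet is $r_k$-close to $0$.
- **(P2)** If $w$ is successful, the jet is $r_{k+1}$-close to $0$. In that case also $X^{(1)}\ge z_w+\delta_k$ for $x\in\Xi_w^+$, and $X^{(1)}\le z_w$ for $x\notin\Xi_w^+$.
- **(P3)** The jets $\mathbf j_w(x)$, $x\in\Xi_w$, are pairwise compatible.

Each assertion involves at most two points, and each point belongs to finitely many sets $\Xi_w$. We may therefore argue by induction towards the root.

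*Step 1: definition of the jets.* Write $r=r_{k+1}$, $\delta=\delta_{k+1}$, $a=a_w$, $b=b_w$ and $v=\mathrm c(w)$. The *incoming* jet of $x$ is $\mathbf j_{wi}(x)$ if $x\in\Xi_{wi}$, and $(x,0,0)$ if $x=x_w^\pm$. By (P1), it is $r$-close to $0$ and its position is within $r$ of the centre of its block. Call the points of $\Xi_w^+$ *right* and the other points of $\Xi_w$ *left*.

Set $z=z_v$ if $v$ is successful, and $z=z_w$ otherwise. In both cases $|z-x_v^{(1)}|\le r$. The incoming positions satisfy

$$X^{(1)}\ge z+\delta\ \text{ for right points},\qquad X^{(1)}\le x_v^{(1)}+r\le z+2r\ \text{ for left points}.\tag{13}$$

For right points in $\Xi_v$, this is (P2) for $v$. The other right points have $X^{(1)}\ge x_v^{(1)}+(R-1)r$. Left points lie in layers no higher than that of $\Xi_v$.

Let $\varphi$ be the $C^1$ piecewise quadratic function of the first coordinate that vanishes on $(-\infty,z]$, has second derivative $b/a-1$ on $(z,z+a\delta)$, and is affine on $[z+a\delta,\infty)$. Its slope on the last interval is $(b-a)\delta$. By (9), $\frac12|\cdot|^2+\varphi\in\mathcal C(\lambda',\Lambda')$.

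For a left point, let $\mathbf j_w(x)$ be the incoming jet. For a right point with incoming jet $(X,\eta,\psi)$, put

$$\tilde X=X+(a-1)\delta e_1,\qquad\mathbf j_w(x)=\big(\tilde X,\ \eta+\varphi_x(\tilde X),\ \psi+\varphi(\tilde X)\big).\tag{14}$$

By (13), $\tilde X^{(1)}\ge z+a\delta$. Thus all right points undergo the same map of the form in Lemma 2(b). This map adds $(a-1)\delta e_1$ to $X$ and $(b-1)\delta e_1$ to $X+\eta$.

*Step 2: (P1) and (P2).* Incoming positions lie within $r_k/2$ of $x_w$, and $|z-x_w^{(1)}|\le r_k/2$. Both $|a-1|\delta$ and $\sup|\varphi_x|$ are at most $S\delta=r_k/4$. So the new position is within $r_k$ of $x_w$, and the other two entries of the new jet are bounded by $r+r_k/4$ and $r^2+r_k^2/2$. This proves (P1).

If $w$ is successful, then $\varphi=0$, so the jets remain $r$-close to $0$. Left points have $X^{(1)}\le z_w$ by (13). Right points have

$$\tilde X^{(1)}\ge x_v^{(1)}-r+(S-1)\delta=z_w+(2M-17)\delta\ge z_w+\delta_k.$$

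This proves (P2).

*Step 3: (P3).* There are three cases.

Case I: the points are in the same block and on the same side. Their incoming jets are compatible, and Lemma 2(b) applies.

Case II: the points are in the same block and on opposite sides. Then the block is $\Xi_v$ and $v$ is successful. By (P2) for $v$, the incoming jets are $r_{k+2}$-close to $0$, and the left position lies where $\varphi$ and $\varphi_x$ vanish. So both new jets are $r_{k+2}$-close to $\varphi$. Their positions are at distance at least

$$a\delta\ge\frac{M}{8\Lambda'}\,r_{k+2}\ge R_0r_{k+2},$$

and Lemma 2(c) applies.

Case III: the points are in different blocks. New right jets are $r$-close to $\varphi$. At a left position, (13) gives $|\varphi_x|\le2\Lambda'r$ and $|\varphi|\le2\Lambda'r^2$. Hence all new jets are $3\Lambda'r$-close to $\varphi$. By Lemma 2(c), it suffices to show that the new positions are at distance at least $(R-3)r=3\Lambda'R_0r$.

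If the points are on the same side, their distance is unchanged and is at least $(R-2)r$. If they are in the same layer, they differ by at least $(R-2)r$ in a coordinate that (14) does not change. Otherwise the right point is in a higher layer than the left point, and their new first coordinates differ by at least $(R-2)r+(a-1)\delta\ge(R-3)r$.

*Step 4: conclusion.* At the root, the jet of $x$ has $X=\mathsf X(x)$ and $X+\eta=\mathsf V(x)$. Lemma 2(a) gives $g$, and (P1) bounds $g(0)$ and $g_x(0)$.

For $x,x'$ as in (12), property (P2) separates their positions at $w$ by $\delta_{|w|}$. At each strict ancestor of $w$ they belong to the same block. In Case I their distance does not change. In Case II it becomes at least $a\delta\ge\delta_{|w|}/\Lambda'$. This proves (12). $\square$

## 4 Examples

Take $d=2$, $m=n$, $K=\mathbb R^n$ and $f=0$, and consider

$$\text{minimize }E[g(X(T))]\quad\text{subject to}\quad dX=u\,dW_2,\quad X(0)=x.\tag{15}$$

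For $g$ as in Assumption 1, this problem satisfies Assumptions 1 and 2, as well as the rank condition of [7].

Let $\mathcal M_i$ be the closed subspace of $L^2(\mathcal F_T)$ formed by the integrals $\int_0^T\vartheta\,dW_i$ with $\vartheta\in\mathcal H$. We use the same symbol for scalars and vectors. In (15), condition (4) forces $\alpha=\beta_2=0$. Lemma 1 therefore gives, for a random vector $Z$,

$$Z-x\in\mathcal M_2\ \text{ and }\ g_x(Z)-x\in\mathcal M_1\quad\Longrightarrow\quad X^x(T)=Z\ \text{ a.s.}\tag{16}$$

A *$W_i$-coin* on $[t_1,t_2]$ is an indicator $O=\mathbf 1\{W_i(t_2)-W_i(t_1)>s\}$, with $s$ chosen to give a prescribed mean in $(0,1)$. By martingale representation, $O-E[O]$ is an integral against $W_i$ over $[t_1,t_2]$. Hence

$$F\,(O-E[O])\in\mathcal M_i\quad\text{for every bounded }\mathcal F_{t_1}\text{-measurable }F.\tag{17}$$

We call $(2^{-k-1}T,2^{-k}T)$ the *$k$-th window*. Depth $k$ of the tree will use the $k$-th window, so fine scales act before coarse ones.

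The labels come from the following *staircase*. Fix $\mu\in(1,1/\lambda')$ and an integer $l\ge1$, and put $S=\mu^l$. Start from $(a,b)=(1,1)$ and play at most $2l$ steps, stopping at the first loss.

- Step $2j-1$ changes $a$ from $\mu^{j-1}$ to $\mu^j$ if won, and to $\mu^{j-1}/\Lambda'$ if lost.
- Step $2j$ changes $b$ from $\mu^{j-1}$ to $\mu^j$ if won, and to $\lambda'\mu^j$ if lost.

Every outcome satisfies (9), and it equals $(S,S)$ exactly when all steps are won. Odd and even steps are fair if they are won with respective probabilities

$$q_1=\frac{1-1/\Lambda'}{\mu-1/\Lambda'},\qquad q_2=\frac{1-\lambda'\mu}{\mu(1-\lambda')}.$$

Let $\Pi_s$ indicate that step $s$ is played and $O_s$ that it is won. Let $c_s>0$ be the difference between its two possible results. Then the outcome satisfies

$$a-1=\sum_{s\text{ odd}}c_s\Pi_s(O_s-q_1),\qquad b-1=\sum_{s\text{ even}}c_s\Pi_s(O_s-q_2).\tag{18}$$

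### 4.1 Random terminal cost

**Theorem 2.** *Let $n\ge1$, $\kappa>1$, $\lambda=\kappa^{-1/2}$ and $\Lambda=\kappa^{1/2}$.*

*(a) If $n\ge3$ and $\kappa>(n/(n-2))^2$, there is $g$ satisfying Assumption 1 for which the optimal flow of (15) is almost surely discontinuous.*

*(b) If $0\le\theta_*<\theta\le1$, there are $g$ satisfying Assumption 1 and a bounded countable set $\Xi$ such that the optimal flow of (15) satisfies*

$$\sup_{x\ne x'\in\Xi}\frac{|X^x(T)-X^{x'}(T)|}{|x-x'|^\theta}=\infty\quad\text{a.s.}$$

*Proof.* *Step 1: parameters.* Take $\lambda'=1/\Lambda'=\gamma\in(\lambda,1)$ and define $p$ by

$$\mu^{-p}=q_1q_2=\frac{1-\gamma\mu}{\mu(\mu-\gamma)}.$$

As $\mu\downarrow1$ we have $p\to2/(1-\gamma)$, and this limit decreases to $p_\kappa$ as $\gamma\downarrow\lambda$. We can thus fix $\gamma$ and $\mu$ so that $p<n$ in case (a), and $0<1-n/p<\theta$ in case (b). This also fixes $R$.

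For large $l$, let $L$ be the largest integer allowed by (8). As $l\to\infty$, the number $N$ of children of a vertex and the probability $\pi$ of winning all steps satisfy

$$N=(2L+1)^n\asymp S^n,\qquad\pi=S^{-p}.\tag{19}$$

*Step 2: the optimal states.* Give the vertices of depth $k$ disjoint subintervals of the $k$-th window. In its subinterval, vertex $w$ plays a fair staircase with consecutive coins, using $W_2$-coins for odd steps and $W_1$-coins for even steps. Let $(a_w,b_w)$ be the outcome. The vertices are then successful independently, each with probability $\pi$.

Define the *height* of $w$ as the supremum of the numbers of vertices in descending paths that start at $w$ and consist of successful vertices. It is $0$ if $w$ is unsuccessful, and it may be infinite. Let $\mathrm c(w)$ be the first child of maximal height in a fixed ordering. Proposition 1 now gives an $\mathcal F_T$-measurable $g$ satisfying Assumption 1.

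The event $\{x\in\Xi_w^+\}$ depends only on the coins of strict descendants of $w$, so it is known before the window of $w$ begins. By (10), (17) and (18), $\mathsf X(x)-x\in\mathcal M_2$ and $\mathsf V(x)-x\in\mathcal M_1$. By (11) and (16), almost surely $X^x(T)=\mathsf X(x)$ for all $x\in\Xi$.

Suppose that $w$ has depth $k$ and height at least $j+1$. Following chosen children $j$ times leads through successful vertices to a vertex $v$ of depth $k+j$. Then $x_v^+\in\Xi_w^+$ and $x_v^-\notin\Xi_w^+$, so (12) gives

$$|x_v^+-x_v^-|\le r_{k+j},\qquad|\mathsf X(x_v^+)-\mathsf X(x_v^-)|\ge\frac{r_k}{8\Lambda'}.\tag{20}$$

*Step 3: vertices of large height.* Let $h_j$ be the probability that a given vertex has height at least $j$. Then $h_0=1$ and

$$h_{j+1}=\pi\big(1-(1-h_j)^N\big)\ge\frac\pi2\min(1,Nh_j).$$

By induction,

$$h_j\ge\frac\pi2\,\tau^j,\qquad\tau:=\min(1,N\pi/2).\tag{21}$$

The heights of the $N^k$ vertices of depth $k$ are independent.

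In case (a), choose $l$ so large that $\tau=1$, which is possible by (19). Each vertex then has infinite height with probability at least $\pi/2$. Letting $k\to\infty$ shows that almost surely some vertex has infinite height. For this vertex (20) holds for every $j$, so $\mathsf X$ is not uniformly continuous on $\Xi$.

In case (b), choose $0<\nu<n/(p-n)$ with $\theta(1+\nu)>1$. This is possible because $\theta>1-n/p$. By (19), $N\tau^\nu\asymp S^{n-\nu(p-n)}$, so we can fix $l$ with $N\tau^\nu>1$. By (21), the probability that no vertex of depth $k$ has height at least $\lceil\nu k\rceil+1$ is at most $\exp(-c(N\tau^\nu)^k)$. By the Borel–Cantelli lemma and (20), almost surely for all large $k$ there is a pair in $\Xi$ whose Hölder quotient is at least $M^{(\theta(1+\nu)-1)k}/(8\Lambda')$. This tends to infinity. $\square$

**Remark 2.** *One Brownian motion suffices if a constraint is allowed. Take $dX=u\,dW$, $f=0$ and $K=[0,\infty)^n$, and use $W$-coins for all steps. Each coin is an increasing function of a Brownian increment, so its integrand is nonnegative. The resulting $u$ and $-\beta$ are nonnegative and have disjoint supports in time. Thus $\beta$ lies in the normal cone of $K$ at $u$, which is (4). Theorem 2 therefore also holds for the system of [7, Section 4] with $B=0$ and $D=I_n$.*

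### 4.2 Deterministic loss and bounded target

In Theorem 2 the whole shape of $g$ is random. In [7, Section 4.4], by contrast, the terminal cost is a random translate of a fixed function, up to an additive constant. We show that this much randomness is enough. For $n\ge3$ put

$$\kappa_n=\frac{2^{2/n}}{(2-2^{2/n})^2}.$$

This sequence decreases, with $\kappa_3\approx9.325$ and $\kappa_4\approx4.121$. The corresponding thresholds in Theorem 1 are $9$ and $4$.

**Theorem 3.** *Let $n\ge3$ and $\kappa>\kappa_n$. There are a deterministic $G\in\mathcal C(\lambda,\Lambda)$ with $\Lambda/\lambda=\kappa$ and a bounded random vector $\xi$ such that the optimal flow of (15) with $g(x)=G(x-\xi)$ is almost surely discontinuous. Every version of $x\mapsto X^x(T)$ is almost surely discontinuous at $x=\xi$.*

*Proof.* *Step 1: the loss.* Choose $\mu\in(2^{2/n},2)$ with $\mu/(2-\mu)^2<\kappa$, and put

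$$\Lambda'=\frac1{2-\mu},\qquad\lambda'=\frac{2-\mu}\mu.$$

Then $q_1=q_2=\frac12$. Choose $0<\lambda<\lambda'$ and $\Lambda>\Lambda'$ with $\Lambda/\lambda=\kappa$. For an integer $h$ put $l=nh$ and $L=2\cdot4^h$. Since $S=\mu^{nh}$ and $\mu^n>4$, we can fix $h$ so large that (8) holds.

Starting from the standard basis and doubling one basis vector at a time, form lattices

$$\mathbb Z^n=\Gamma_0\supset\Gamma_1\supset\dots\supset\Gamma_{2l}=4^h\mathbb Z^n.$$

Let $v_s$ be the basis vector of $\Gamma_{s-1}$ that is doubled to obtain $\Gamma_s$. Then $\Gamma_s$ has index two in $\Gamma_{s-1}$, and both $v_s$ and $-v_s$ represent the nontrivial coset. Every coordinate of $\sum_sv_s$ equals $4^h-1$.

For a digit $i\in I$, let $(a(i),b(i))$ be the outcome of the staircase in which step $s$ is won exactly when $i\in\Gamma_s$. Give this label to every vertex with last digit $i$, and give the label $(1,1)$ to the root. Choose $\mathrm c(w)=w0$, which is always successful. Let $G$ be the function that Proposition 1 assigns to this deterministic labelling.

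For a sequence $y=(y_k)_{k\ge1}$ of digits, write $\langle y\rangle=R\sum_kr_ky_k$. Put $\chi_k(y)=1$ if $y_{k+1},y_{k+2},\dots$ has a first nonzero term and that term has positive first coordinate. Otherwise put $\chi_k(y)=0$. By the definition of $\Xi_w^+$, for $k\le j$,

$$x^-_{y_1\cdots y_j}\in\Xi^+_{y_1\cdots y_k}\iff\chi_k(y_1,\dots,y_j,0,0,\dots)=1.$$

For fixed $k$, the value of $\chi_k$ on the right equals $\chi_k(y)$ for all large $j$. Apply (11) at $x^-_{y_1\cdots y_j}$ and let $j\to\infty$. By dominated convergence and continuity of $G_x$,

$$G_x\Big(\langle y\rangle+\sum_{k\ge1}\chi_k(y)\delta_{k+1}(a(y_k)-1)e_1\Big)=\langle y\rangle+\sum_{k\ge1}\chi_k(y)\delta_{k+1}(b(y_k)-1)e_1.\tag{22}$$

*Step 2: the target.* In the $k$-th window, $k\ge1$, toss fair coins on consecutive intervals in the order

$$o_{k,1},\ o'_{k,1},\ \dots,\ o_{k,2l},\ o'_{k,2l}.$$

The coins $o_{k,s}$ with $s$ odd are $W_2$-coins. All the others are $W_1$-coins. Define

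$$\zeta_k=\sum_{s=1}^{2l}o_{k,s}(2o'_{k,s}-1)v_s,\qquad\xi=\langle\zeta\rangle.$$

Then $|\zeta_k|_\infty\le4^h-1$, so $\xi$ is bounded. Applying (17) to the coins $o'_{k,s}$ shows that $\xi\in\mathcal M_1$.

*Step 3: the optimal states.* Let $\Xi'$ be the set of points $x=\langle\iota\rangle$, where $\iota$ is a finitely supported sequence of digits with $|\iota_k|_\infty\le4^h$. This set is bounded and countable. Fix such a deterministic $\iota$ and put $y=\iota-\zeta$. The terms of $y$ lie in $I$, and $\langle y\rangle=x-\xi$.

Consider the staircase determined by $y_k$. Since $v_j\in\Gamma_{s-1}$ for $j\ge s$, the indicator $\Pi_s=\mathbf 1\{y_k\in\Gamma_{s-1}\}$ is known before $o_{k,s}$ is tossed. Moreover,

$$y_k\equiv\iota_k-\sum_{j<s}o_{k,j}(2o'_{k,j}-1)v_j-o_{k,s}v_s\pmod{\Gamma_s}.$$

On $\{\Pi_s=1\}$, exactly one value of $o_{k,s}$ therefore gives $y_k\in\Gamma_s$, and this value is known before the toss. Thus

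$$\Pi_s(O_s-\tfrac12)=\pm\Pi_s(o_{k,s}-\tfrac12),$$

with a sign known before the toss. Also $\chi_k(y)$ depends only on $\zeta_{k+1},\zeta_{k+2},\dots$, which belong to earlier windows. By (17) and (18),

$$\chi_k(y)(a(y_k)-1)\in\mathcal M_2,\qquad\chi_k(y)(b(y_k)-1)\in\mathcal M_1.$$

The series in (22) converge uniformly and $\xi\in\mathcal M_1$, so the right side of (22) lies in $x+\mathcal M_1$. By (16), almost surely for all $x=\langle\iota\rangle\in\Xi'$,

$$X^x(T)=x+\sum_{k\ge1}\chi_k(\iota-\zeta)\,\delta_{k+1}\big(a(\iota_k-\zeta_k)-1\big)e_1.\tag{23}$$

*Step 4: the discontinuity.* Fix $\omega$ for which (23) holds on all of $\Xi'$. For $j\ge2$ take

$$\iota^\pm=(\zeta_1,\dots,\zeta_{j-1},\ \zeta_j\pm e_1,\ 0,0,\dots),\qquad x_j^\pm=\langle\iota^\pm\rangle\in\Xi'.$$

Both $x_j^+$ and $x_j^-$ converge to $\xi$. For $k<j$, the $k$-th digit of $\iota^\pm-\zeta$ is $0$, and $a(0)=S$. For these $k$ we have $\chi_k(\iota^+-\zeta)=1$ and $\chi_k(\iota^--\zeta)=0$. For $k\ge j$ the terms of the two series in (23) agree, since $a(e_1)=a(-e_1)$. Hence

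$$X^{x_j^+}(T)-X^{x_j^-}(T)=\Big(2Rr_j+(S-1)\sum_{k=1}^{j-1}\delta_{k+1}\Big)e_1.$$

The norm of this vector is at least $(S-1)\delta_2$ for every $j\ge2$. $\square$

### 4.3 Quadratic running cost

The discontinuity does not depend on the absence of a running cost.

**Corollary 1.** *Let $n\ge3$. For every sufficiently small $\rho>0$ there are a deterministic strongly convex $\bar G$ with Lipschitz gradient and a bounded random vector $\bar\xi$ such that the problem*

$$\text{minimize }E\Big[\int_0^T\Big(\frac{|u_1|^2}{2\rho}+\frac{\rho|u_2|^2}2\Big)dt+\bar G(\bar X(T)-\bar\xi)\Big],\qquad d\bar X=u_1\,dW_1+u_2\,dW_2,$$

*with unconstrained $\mathbb R^n$-valued controls $u_1,u_2$, has an almost surely discontinuous optimal flow.*

*Proof.* Take $G,\xi,\Xi'$ from Theorem 3 and let $\rho<\min(\lambda,1/\Lambda)$. Put

$$F=\tfrac12|\cdot|^2-\rho G,\qquad\bar G=\rho^{-1}\big((1-\rho^2)F^*-\tfrac12|\cdot|^2\big),\qquad\bar\xi=(1-\rho^2)\xi.$$

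Since $F\in\mathcal C(1-\rho\Lambda,1-\rho\lambda)$, we have $\bar G\in\mathcal C\big(\frac{\lambda-\rho}{1-\rho\lambda},\frac{\Lambda-\rho}{1-\rho\Lambda}\big)$. By Lemma 1, optimality is equivalent to the FBSDE

$$d\bar X=\rho\bar\beta_1\,dW_1+\rho^{-1}\bar\beta_2\,dW_2,\qquad d\bar Y=\bar\beta_1\,dW_1+\bar\beta_2\,dW_2,\qquad\bar Y(T)=-\bar G_x(\bar X(T)-\bar\xi).\tag{24}$$

For $x\in\Xi'$, let $(X,Y)$ be the optimal pair in Theorem 3, so that $Y(0)=-x$. Let $\xi(t)=E[\xi\mid\mathcal F_t]$ and set

$$\bar X=X+\rho Y-\rho^2\xi(\cdot),\qquad\bar Y=Y+\rho X-\rho\xi(\cdot).$$

The martingale $X$ is driven by $W_2$, while $Y$ and $\xi(\cdot)$ are driven by $W_1$. So the two differential equations in (24) hold. With $Z=X(T)-\xi$,

$$\bar X(T)-\bar\xi=F_x(Z),\qquad-\bar Y(T)=G_x(Z)-\rho Z=\bar G_x(F_x(Z)).$$

Thus $\bar X$ is optimal from $(1-\rho)x$. The identity $X(T)=\xi+(F^*)_x(\bar X(T)-\bar\xi)$ expresses $X(T)$ as a Lipschitz function of $\bar X(T)$. Hence, almost surely, the new optimal terminal state is not uniformly continuous on $(1-\rho)\Xi'$. $\square$

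**Remark 3.** *Equation (24) has linear dynamics with constant coefficients and a bi-Lipschitz terminal condition. By Lemma 1 it has a unique square integrable solution for every initial state. So the flow theorem for Lipschitz forward SDEs does not extend to uniquely solvable Lipschitz FBSDEs with random terminal conditions.*

## 5 Conclusions

Under Assumption 1, the primal-dual relation holds between continuous flows in dimensions one and two. From dimension three on this can fail, even for an unconstrained tracking problem with a deterministic loss. For conservative systems with random terminal costs, Theorems 1 and 2 identify the critical condition number $(n/(n-2))^2$ and the critical Hölder exponent $\theta_*$.

Three questions remain. The first concerns the endpoints: continuity when $\theta_*=0$, and Hölder continuity of order exactly $\theta_*$. The second is the exact threshold for tracking problems, which lies between $(n/(n-2))^2$ and $\kappa_n$. The third is whether discontinuity can occur when all data, including the target, are deterministic.

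## Appendix: Proof of Theorem 1

*Proof.* Multiplying $J$ by a constant only rescales the dual variables. We may thus assume that $\lambda=\gamma$ and $\Lambda=1/\gamma$, where $\gamma=\kappa^{-1/2}$. Let $\Delta$ denote differences between the optimal processes starting from $x$ and $x'$, and put

$$P=\Delta X+\Delta Y,\qquad Q=\Delta X-\Delta Y.$$

Write $b_P,b_Q$ for their drifts and $\sigma_P,\sigma_Q$ for their diffusion matrices. Set $H=|P|+|Q|$ and $\sigma^2=|\sigma_P|^2+|\sigma_Q|^2$. Constants below do not depend on $x,x'$.

*Step 1: differential inequalities.* By (4) and monotonicity of the subdifferential,

$$\Delta X\cdot\Delta\alpha+\Delta u\cdot\Delta\beta\ge0.\tag{25}$$

The nondegeneracy of $\sum_iD_i^\top D_i$ and the Lipschitz continuity of $f_x$ give

$$|\Delta u|+|\Delta\alpha|+|b_P|+|b_Q|\le C(H+\sigma).\tag{26}$$

By (25) and (26),

$$|\sigma_P|^2-|\sigma_Q|^2=4\Big[\Delta u\cdot\Delta\beta-\Delta u\cdot B^\top\Delta Y+\sum_iC_i\Delta X\cdot\Delta\beta_i\Big]\ge-CH(H+\sigma).\tag{27}$$

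*Step 2: a cone condition.* We claim that for some constant $k<1$,

$$|P(t)|\le k|Q(t)|,\qquad0\le t\le T,\tag{28}$$

and that under Assumption 2 one can take $k=(1-\gamma)/(1+\gamma)$. The stochastic integrals in this step are true martingales, because the states have square integrable suprema and their integrands belong to $\mathcal H$.

By (26), $e^{Ct}(|P|^2+|Q|^2)$ is a submartingale for large $C$. Since $g_x$ is Lipschitz,

$$|\Delta X(t)|^2+|\Delta Y(t)|^2\le CE[|\Delta X(T)|^2\mid\mathcal F_t].$$

The drift of $\Delta X\cdot\Delta Y$ is the left side of (25). Strong convexity of $g$ therefore gives

$$-\Delta X(t)\cdot\Delta Y(t)\ge\gamma E[|\Delta X(T)|^2\mid\mathcal F_t].$$

Hence $|\Delta X|^2+|\Delta Y|^2\le-C'\Delta X\cdot\Delta Y$ for some $C'>2$. This is (28) with $k^2=(C'-2)/(C'+2)$.

Now let Assumption 2 hold and put $k=(1-\gamma)/(1+\gamma)$. Cocoercivity of the gradient of $g-\frac\gamma2|\cdot|^2$ gives, at time $T$,

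$$|\Delta X|^2+|\Delta Y|^2\le-(\gamma+\gamma^{-1})\Delta X\cdot\Delta Y,$$

which is (28) at $T$. Set $v_i=D_i\Delta u$ and $w_i=\Delta\beta_i-C_i\Delta Y$. By Assumption 2, $\Delta X$ and $\Delta Y$ both solve

$$dZ=\Big[AZ-\sum_iC_i^\top z_i\Big]dt+\sum_i[C_iZ+z_i]\,dW_i,$$

with $z_i=v_i$ and $z_i=w_i$, respectively. For any solution of this equation, the drift of $|Z|^2$ is $\sum_i|z_i|^2$. Also $\sum_iv_i\cdot w_i=\Delta u\cdot\Delta\beta\ge0$, because $\Delta\alpha=0$. The drift of $|P|^2-k^2|Q|^2$ is therefore

$$\sum_i|v_i+w_i|^2-k^2\sum_i|v_i-w_i|^2\ge0.$$

So this process is a submartingale with nonpositive terminal value, and (28) follows.

*Step 3: Burkholder's function.* We prove (7) for $2\le p<1+1/k$. Increasing $k$ slightly if necessary, assume that $k>0$. Choose $\varrho>1$ with $\varrho k(p-1)<1$. For nonzero vectors $y,z$ let

$$U(y,z)=\big(|z|-(p-1)|y|\big)r^{p-1},\qquad r=|y|+|z|,$$

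see [4]. Split directions $v,w$ into scalar components $v_0,w_0$ along $y,z$ and orthogonal parts $v_\perp,w_\perp$. Direct differentiation gives

$$\begin{aligned}D^2U[(v,w),(v,w)]={}&p(p-1)r^{p-2}(w_0^2-|v|^2)+pr^{p-2}\Big(1-(p-2)\frac{|y|}{|z|}\Big)|w_\perp|^2\\&-p(p-1)(p-2)|y|r^{p-3}(v_0+w_0)^2\\ \le{}&p(p-1)r^{p-2}(|w|^2-|v|^2).\end{aligned}\tag{29}$$

For $\epsilon>0$, evaluate $U$ at the $\mathbb R^{n+1}$-valued processes $y=\varrho(P,k\epsilon)$ and $z=(Q,\epsilon)$. These never vanish, and $|y|\le\varrho k|z|$ by (28). Hence $cr^p\le U\le r^p$, $|DU|\le Cr^{p-1}$ and $H\le r$. By (27),

$$|\sigma_Q|^2-\varrho^2|\sigma_P|^2=-\frac{\varrho^2-1}2\sigma^2-\frac{\varrho^2+1}2\big(|\sigma_P|^2-|\sigma_Q|^2\big)\le-c\sigma^2+Cr(r+\sigma).$$

By Itô's formula, (26) and (29), the drift of $U(y,z)$ is at most

$$r^{p-2}\big(-c\sigma^2+Cr(r+\sigma)\big)\le Cr^p\le CU.$$

Thus $e^{-Ct}U(y,z)$ is a nonnegative local supermartingale, and hence a supermartingale. Since $P(0)+Q(0)=2(x-x')$, (28) gives $|Q(0)|\le2|x-x'|/(1-k)$. Applying the maximal inequality and letting $\epsilon\downarrow0$, we obtain

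$$\mathbb P\Big(\sup_{t\le T}H(t)\ge s\Big)\le C\,\frac{|x-x'|^p}{s^p},\qquad s>0.$$

Use this bound with a slightly larger exponent, still below $1+1/k$, and integrate in $s$. This proves (7).

Under Assumption 1 we have $1+1/k>2$. Under both assumptions, the value of $k$ from Step 2 gives $1+1/k=2/(1-\gamma)=p_\kappa$. When $p>n$, Kolmogorov's criterion for $C([0,T];\mathbb R^{2n})$-valued random fields [10, Section 1.4] gives a version that is locally Hölder of every order below $1-n/p$. Continuous versions are indistinguishable, so in (b) one version serves for all $p<p_\kappa$. This proves both parts. $\square$
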